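# Critical Penalties of KOO Methods under General and Least Favorable Covariance Structures in High-Dimensional Normal Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a covariance structure can change the penalty that the knock-one-out (KOO) method needs in order to exclude spurious variables in normal multivariate regression. The sample size $n$ and the numbers $p$ and $k$ of response and explanatory variables diverge, with $p/n\to c_1>0$, $k/n\to c_2\ge0$ and $c_1+c_2<1$. A structure is any closed, scale-invariant set of covariance matrices, and it need not contain the true one. Assuming that no direction dominates the standardized fitted precision matrices, we characterize the critical penalty. We then find its supremum over three classes: structures convex in the precision matrix, correct structures, and all structures. These suprema are strictly increasing. The first is the known value for an unrestricted covariance matrix, and the last is $\{(1-c_2)(1-\sqrt y)\}^{-1}$ with $y=c_1/(1-c_2)$. In particular, imposing a correct structure can turn a consistent KOO method into one that selects every variable. Without the assumption on the fitted matrices, the worst-case penalty has order $\log k$. We find its sharp constant, both for all structures and for correct ones.

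*AMS subject classification:* primary 62H12; secondary 62J05, 60B20

*Key Words and Phrases:* Covariance structures, Critical penalty, KOO methods, Marchenko–Pastur law, Misspecification, Wishart matrices.

## 1. Introduction

Let the $n\times p$ response matrix follow the model
$$Y\sim \mathrm N_{n\times p}(X\Theta,\ \Sigma_*\otimes I_n), \tag{1.1}$$
where $X$ is $n\times k$ of rank $k$. Suppose that the covariance matrix is fitted within a set $\mathcal C$. For $\boldsymbol j\subset\boldsymbol\omega=\{1,\dots,k\}$, let $P_{\boldsymbol j}$ be the projection onto the $k_{\boldsymbol j}$ corresponding columns of $X$. Up to terms free of $\boldsymbol j$, the general information criterion with penalty $d$ is
$$\mathrm{GIC}_{\boldsymbol j}=\min_{\Sigma\in\mathcal C}\{n\log|\Sigma|+\operatorname{tr}\Sigma^{-1}Y'(I_n-P_{\boldsymbol j})Y\}+dk_{\boldsymbol j}p. \tag{1.2}$$
The KOO method, which goes back to Zhao et al. (1986) and Nishii et al. (1988), keeps variable $j$ when
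$$T_{j;d}=\mathrm{GIC}_{\boldsymbol\omega\setminus j}-\mathrm{GIC}_{\boldsymbol\omega}>0. \tag{1.3}$$

Let $p/n\to c_1$ and $k/n\to c_2$, and put $y=c_1/(1-c_2)\in(0,1)$. For unrestricted $\Sigma$, the results of Bai et al. (2018) and Bai et al. (2023) place the boundary of over-selection at $d=\tau_1/(1-c_2)$, where
$$\tau_1=-y^{-1}\log(1-y)>1 .$$
See also Oda and Yanagihara (2020) and Sakurai et al. (2025). Fujikoshi and Sakurai (2022), extending Sakurai and Fujikoshi (2020), treated scalar, diagonal and uniform covariance matrices. In all three cases their sufficient conditions contain a lower bound for $d$ that tends to the smaller value $1/(1-c_2)$.

This suggests that a covariance structure, at least a correct one, can only lower the penalty that is needed. We ask whether that is so and, if not, which structures are least favorable. The works above use explicit expressions for their statistics, and none is available for a general $\mathcal C$.

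Let $\rho$ be the Marchenko–Pastur law with ratio $y$, and define
$$h(x)=\int_0^1\frac{x\,dt}{(1-t)x+t(1-y+ty)},\qquad \gamma=\frac{(1-y)^{-(1-y)/y}}{e}, \tag{1.4}$$
$$\tau_3=\frac1{1-\sqrt y},\qquad \tau_2=\inf_{\beta>\tau_3}\Big[\beta-\exp\int\log\{\beta x-h(x)\}\,d\rho(x)\Big]. \tag{1.5}$$
The table gives the sharp bound that $(1-c_2)d$ must exceed to exclude all spurious variables under every structure of a class. Assumption A3, stated in Section 3, says that no direction dominates the standardized fitted precision matrices.

| Class of structures | Under A3 | Without A3 (worst case also over $X$) |
|---|---|---|
| Convex in $\Sigma^{-1}$, correct or not | $\tau_1$ | not determined here |
| Correct | $\tau_2$ | $2(1-\gamma)\tau_3\log k$ |
| All | $\tau_3$ | $2\tau_3\log k$ |

We show that $\tau_1<\tau_2<\tau_3$. Under A3, the suggestion is therefore true for convex structures, even wrong ones, and false for correct ones.

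The main tool is a replacement principle. Removing a spurious variable adds $zz'$, with $z\sim\mathrm N_p(0,I)$, to the standardized residual matrix $W$. Under A3 this acts on the maximized likelihood like the addition of $h(W/(n-k))$, rather than of its mean $I$. For linear eigenvalue statistics, the effect of deleting a row or column of the data was found by Bufetov (2013) and Cipolloni and Erdős (2018). Our functional also depends on the eigenvectors and need not be smooth, and we treat it by a different method.

Section 2 fixes notation, and Section 3 gives the assumptions and the basic lemma. Section 4 characterizes the critical penalty. Sections 5 and 6 establish the two columns of the table, and Section 7 contains closing remarks.

## 2. Notations and Preliminaries

A *structure* is a nonempty, relatively closed set $\mathcal C$ of positive definite matrices that is invariant under multiplication by positive scalars. It is nonrandom and may depend on $n$. We call it *correct* if $\Sigma_*\in\mathcal C$, and *convex* if $\{\Sigma^{-1}:\Sigma\in\mathcal C\}$ is convex. The three structures of Fujikoshi and Sakurai (2022) are convex, as are all undirected Gaussian graphical models. Put
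$$\mathcal A=\{A=\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}:\ \Sigma\in\mathcal C,\ |A|=1\}.$$
For any $\Sigma_*$, every nonempty closed set of positive definite matrices with determinant one arises in this way. Correctness means $I\in\mathcal A$.

Let $m=n-k$. For $V>0$ define
$$g(V)=\min_{A\in\mathcal A}\operatorname{tr}AV,\qquad F(V)=m\log g(V),\qquad G(V)=\frac{mA(V)}{g(V)}, \tag{2.1}$$
where $A(V)$ is a measurable choice of minimizer. The minimum exists because the sublevel sets are compact. Note that $\operatorname{tr}G(V)V/m=1$.

The function $F$ is concave. For any choice of minimizer, $g(V+M)\le g(V)+\operatorname{tr}A(V)M$, so that
$$F(V+M)\le F(V)+\operatorname{tr}G(V)M\qquad(V+M>0). \tag{2.2}$$
Along a $C^1$ path $M_t>0$, the function $F(M_t)$ is Lipschitz, and (2.2) identifies its derivative wherever it exists. Hence
$$F(M_1)-F(M_0)=\int_0^1\operatorname{tr}G(M_t)\dot M_t\,dt. \tag{2.3}$$

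Write $P_{\boldsymbol\omega}-P_{\boldsymbol\omega\setminus j}=u_ju_j'$, and set
$$W=\Sigma_*^{-1/2}Y'(I_n-P_{\boldsymbol\omega})Y\Sigma_*^{-1/2},\qquad z_j=\Sigma_*^{-1/2}Y'u_j,\qquad W_{(j)}=W+z_jz_j'.$$
Then $W\sim\mathrm W_p(m,I)$ is independent of $(z_1,\dots,z_k)$, and $z_j\sim\mathrm N_p(\mu_j,I)$. Let $\boldsymbol j_*$ index the nonzero rows of $\Theta$. A variable $j\notin\boldsymbol j_*$ is called *spurious*, and it has $\mu_j=0$. Minimizing (1.2) over the scale of $\Sigma$ gives
$$T_{j;d}=p\Big(\frac nmD_j-d\Big),\qquad D_j=F(W_{(j)})-F(W). \tag{2.4}$$

We use the following standard facts (Bai and Silverstein (2010), Davidson and Szarek (2001)). The spectral distribution of $W/m$ tends to $\rho$, which has a bounded density on $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt y)^2$. The extreme eigenvalues tend to $x_\pm$. They leave a fixed neighborhood of $[x_-,x_+]$ with probability exponentially small in $n$. Moreover,
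$$\int x\,d\rho=1,\qquad \int\log x\,d\rho=\log\gamma<0,\qquad y\int\frac{d\rho}{x-x_-}=\tau_3-1. \tag{2.5}$$

Put
$$b_t=1-y+ty,\qquad f_t(x)=\frac{x}{(1-t)x+tb_t},\qquad r(x)=\frac{h(x)}x,$$
so that $h=\int_0^1f_t\,dt$. Then $r'<0$ on $(0,\infty)$, and
$$r(x_-)=\int_0^1(\sqrt{x_-}+t\sqrt y)^{-2}dt=\tau_3. \tag{2.6}$$

Functions act on symmetric matrices through their eigenvalues. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_q$ for the $L^q$ norm. The letter $K$ denotes constants depending only on $c_1$ and $c_2$. Terms $o_p(1)$ are uniform over spurious $j$.

## 3. Approach to Critical Penalties

Our assumptions are as follows.

**A1:** The set $\boldsymbol j_*$ is fixed and finite.

**A2:** $n,p,k\to\infty$, $p/n\to c_1>0$, $k/n\to c_2\ge0$, and $c_1+c_2<1$.

**A3:** There are constants $\varepsilon_n=o(1/\log n)$ such that, with probability tending to one, $\|A(V)\|\le\varepsilon_n\operatorname{tr}A(V)$ for $V=W$ and for all $V=W_{(j)}$ with $j\notin\boldsymbol j_*$.

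A1 and A2 are in force throughout. A3 places no limit on the number of parameters. It holds whenever the condition numbers of these fitted matrices are uniformly $o(p/\log n)$. They are bounded for the unrestricted model, and for the scalar, diagonal and uniform structures when these are correct.

We say that a structure has *level* $\tau$ if $\max_{j\notin\boldsymbol j_*}|D_j-\tau|\to0$ in probability. By (2.4), $\tau/(1-c_2)$ is then the *critical penalty*. With probability tending to one, no spurious variable is selected if $\liminf d$ is above it, and all are selected if $\limsup d$ is below it.

Retaining the true variables is a separate matter of signal strength. For example, if all matrices in $\mathcal A$ have condition number at most a constant $\kappa$, then
$$D_j\ge m\log\{1+\|z_j\|^2/(\kappa\operatorname{tr}W)\}. \tag{3.1}$$
So $D_j\to\infty$ in probability when $\|\mu_j\|^2/p\to\infty$. The same holds for the unrestricted model, where $D_j=(m/p)\log(1+z_j'W^{-1}z_j)$.

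Fix a spurious $j$, and write $z=z_j$ and $W_t=W+tzz'$ for $0\le t\le1$. Our approach is to condition on $W_t$. This freezes the fitted matrix, however complicated the structure is, and leaves an explicit law for $z$.

Put $N=m-p-1$, $Q=\lceil\log n\rceil$ and
$$\hat b_t=\frac Nm(1+tz'W^{-1}z)=\frac{N}{m(1-tz'W_t^{-1}z)}.$$
We have $z'W^{-1}z\sim\chi_p^2/\chi^2_{m-p+1}$. For $\nu\asymp n$, we also have $\|\chi^2_\nu/\nu-1\|_{8Q}\to0$ and $\|\nu/\chi_\nu^2\|_{8Q}=O(1)$. Hence $\sup_t\|\hat b_t-b_t\|_{4Q}\to0$.

Choose $\delta_n\to0$ so slowly that this supremum is at most $\delta_n^2$ and the following event $\mathcal E$ has probability tending to one: for all spurious $j$ and all $t$, the matrix $W_t$ belongs to
$$\mathcal S=\{V:\ (x_--\delta_n)I\le V/m\le5I,\quad p|V|^{1/p}/\operatorname{tr}V\ge\gamma-\delta_n\}.$$
Such a choice is possible because $W\le W_t\le W_{(j)}$ and $W_{(j)}\sim\mathrm W_p(m+1,I)$. Indeed, with probability tending to one, every $W_{(j)}\le5mI$, and then $\|z\|^2\le5m$ and $\operatorname{tr}W_t\le\operatorname{tr}W+5m$.

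Let $\mathcal S_t$ consist of those $V\in\mathcal S$ with $\mathrm E[\,|\hat b_t-b_t|^{4Q}\mid W_t=V]\le\delta_n^{4Q}$. For large $n$, Markov's inequality gives
$$\Pr(W_t\in\mathcal S\setminus\mathcal S_t)\le\delta_n^{4Q}\le n^{-4}. \tag{3.2}$$
Consequently, we may insert the indicator of $\{W_t\in\mathcal S_t\}$ in any integral over $t$ whose integrand is bounded by $Kn$ on $\mathcal E$. The resulting errors on $\mathcal E$, summed over $j$, have expectation $O(n^{-2})$. We shall also use the bound
$$\big\|\max_{j\le k}|Z_j|\big\|_q\le e\max_{j\le k}\|Z_j\|_q\qquad(q\ge\log k). \tag{3.3}$$

**Lemma 3.1.** *Let $n$ be large, $t\in[0,1]$, $V\in\mathcal S_t$, $S=V/m$ and $G\ge0$, and let $q\le Q$ be a positive integer. Conditionally on $W_t=V$:*

(1) $\|z'Gz-\operatorname{tr}Gf_t(S)\|_q\le K\{\delta_n\operatorname{tr}G+(q\|G\|\operatorname{tr}G)^{1/2}+q\|G\|\}$.

(2) $\|z'Gz\|_q\le(1-\sqrt{\delta_n})^{-1}\{(2q-1)!!\}^{1/q}\operatorname{tr}Gf_t(S)$.

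*Proof.* Substitute $W=V-tzz'$ in the joint density of $(W,z)$. The conditional density of $z$ is then proportional to $e^{-U}$ on the convex set $\{tz'V^{-1}z<1\}$, where
$$U(z)=\frac{1-t}2\|z\|^2-\frac N2\log(1-tz'V^{-1}z).$$
This law is symmetric, and $\nabla^2U\ge(1-t)I+tNV^{-1}\ge I/K$. By concentration for uniformly log-concave laws (Ledoux (2001, Chapter 2)), every 1-Lipschitz function $\phi$ satisfies
$$\|\phi-\mathrm E\phi\|_s\le K\sqrt s\qquad(s\ge1). \tag{3.4}$$

Put $C=f_t(S)$. Then $I/K\le C\le KI$ and
$$\nabla U=C^{-1}z+t(\hat b_t-b_t)S^{-1}z.$$
For a unit vector $v$, let $\sigma^2=v'Cv$ and $J_q=\mathrm E(v'z)^{2q}$. We integrate by parts, as in Stein's identity, with the vector field $(v'z)^{2q-1}Cv$. The density vanishes at the boundary, so
$$J_q-(2q-1)\sigma^2J_{q-1}=-t\,\mathrm E\big[(\hat b_t-b_t)(v'CS^{-1}z)(v'z)^{2q-1}\big].$$
Hölder's inequality with exponents $4q$, $4q$ and $2q/(2q-1)$, together with (3.4), yields
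$$|J_q-(2q-1)\sigma^2J_{q-1}|\le K\delta_n\sqrt q\,J_q^{1-1/(2q)}. \tag{3.5}$$

Since $J_1\le K$, the case $q=1$ gives $\|\mathrm Ezz'-C\|\le K\delta_n$. Next apply (3.4) to $\phi=\|G^{1/2}z\|$, which is $\|G\|^{1/2}$-Lipschitz and has $\mathrm E\phi\le K(\operatorname{tr}G)^{1/2}$. Part (1) follows from the identity
$$\phi^2-\mathrm E\phi^2=2(\mathrm E\phi)(\phi-\mathrm E\phi)+(\phi-\mathrm E\phi)^2-\operatorname{Var}\phi .$$

By (3.5), either $J_q\le(K^2\delta_nq)^q$ or $(1-\sqrt{\delta_n})J_q\le(2q-1)\sigma^2J_{q-1}$. In the first case $J_q\le(2q-1)!!\,\sigma^{2q}$ for large $n$, because $(2q-1)!!\ge(q/e)^q$. Induction on $q$ therefore gives
$$J_q\le(2q-1)!!\,\{\sigma^2/(1-\sqrt{\delta_n})\}^q.$$
Part (2) follows from the spectral decomposition of $G$ and Minkowski's inequality. □

## 4. The Critical Penalty under a General Covariance Structure

Assume A3, and define
$$R(V)=\operatorname{tr}G(V)h(V/m)=\frac{\operatorname{tr}A(V)h(V/m)}{\operatorname{tr}A(V)V/m}. \tag{4.1}$$
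We may replace $\mathcal A$ by its closed subset on which $\|A\|\le\varepsilon_n\operatorname{tr}A$. With probability tending to one, this changes no spurious $D_j$, and $A(W)$ and the $A(W_{(j)})$ remain minimizers.

For $s\in\{0,1\}$ consider the path
$$M_t=W_t+H_t(W_t/m),\qquad H_t(x)=\int_t^sf_u(x)\,du.$$
The matrix $G_t=G(M_t)$ is a function of $W_t$. If $W_t\in\mathcal S$, then $M_t/m\ge I/K$, so that $\operatorname{tr}G_t\le K$ and $\|G_t\|\le K\varepsilon_n$. Differentiation gives
$$\dot M_t=zz'-f_t(W_t/m)+E_t.$$
In an eigenbasis of $W_t$, the matrix $E_t$ is the entrywise product of $zz'/m$ and the divided differences of $H_t$ at the eigenvalues of $W_t/m$. On $\mathcal E$ its Frobenius norm is thus at most $K\|z\|^2/m\le 5K$. Hence $|\operatorname{tr}G_tE_t|\le K\sqrt{\varepsilon_n}$.

By (2.3) and (3.2),
$$F(M_1)-F(M_0)=\int_0^1\{z'G_tz-\operatorname{tr}G_tf_t(W_t/m)\}\,1\{W_t\in\mathcal S_t\}\,dt+o_p(1).$$
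By Lemma 3.1(1) and Minkowski's inequality, the integral has $L^Q$ norm at most
$$K(\delta_n+\sqrt{Q\varepsilon_n}+Q\varepsilon_n)\to0 .$$
So (3.3) gives $F(M_1)-F(M_0)=o_p(1)$, uniformly in $j$. The choices $s=1$ and $s=0$ give, respectively,
$$D_j=F\{W+h(W/m)\}-F(W)+o_p(1), \tag{4.2}$$
$$D_j=F(W_{(j)})-F\{W_{(j)}-h(W_{(j)}/m)\}+o_p(1). \tag{4.3}$$
This is the replacement principle. The main term of (4.2) does not depend on $j$. Applying (2.2) to both formulas, we obtain, now also for the original structure,
$$R(W_{(j)})-o_p(1)\le D_j\le R(W)+o_p(1). \tag{4.4}$$

It remains to compare the two ends of (4.4). The likelihood ratio of $\mathrm W_p(m+1,I)$ to $\mathrm W_p(m,I)$ is $L=|W|^{1/2}/\mathrm E|W|^{1/2}$. By Jensen's inequality and Bartlett's decomposition,
$$\max(\mathrm EL^2,\mathrm EL^{-2})\le \mathrm E|W|\;\mathrm E|W|^{-1}=\prod_{i=m-p+1}^m\frac i{i-2}=O(1).$$
The two laws are therefore mutually contiguous. For any one spurious $j$, it follows that $R(W)\to\tau$ in probability if and only if $R(W_{(j)})\to\tau$ in probability, and likewise for one-sided bounds.

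If $R(W)\to\tau$, then (4.4) gives $D_j\to\tau$ for this $j$, and (4.2) extends the convergence uniformly to all spurious $j$. Conversely, if $D_j\to\tau$, then (4.4) and contiguity give $R(W)=\tau+o_p(1)$. We have proved the following result.

**Theorem 4.1.** *Under A1, A2 and A3, the following hold for any structure, correct or not.*

(1) *$\max_{j\notin\boldsymbol j_*}D_j-\min_{j\notin\boldsymbol j_*}D_j\to0$ in probability.*

(2) *$\max_{j\notin\boldsymbol j_*}D_j\le R(W)+o_p(1)$.*

(3) *The structure has level $\tau$ if and only if $R(W)\to\tau$ in probability.*

Thus the critical penalty is determined by the fit of the full model alone. For $\mathcal A=\{I\}$ we have $D_j\sim m\log(1+\chi^2_p/\chi^2_{mp})\to1$. For the unrestricted model we have $A(W)\propto W^{-1}$ and $D_j\to\tau_1$. Comparison with (4.1) gives
$$\int h\,d\rho=1,\qquad\int r\,d\rho=\tau_1. \tag{4.5}$$

As an example with order $p^2$ parameters, let $\Sigma_*=I$ and fit $\Sigma=\sigma^2I+BB'$, where $B$ has $\lfloor\alpha p\rfloor$ columns and $0<\alpha<1$. The fit keeps the largest sample eigenvalues and averages the others (Tipping and Bishop (1999)). If $\xi$ is the upper $\alpha$ point of $\rho$, the level is
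$$\int_{x>\xi}r\,d\rho+(1-\alpha)\int_{x<\xi}h\,d\rho\Big/\int_{x<\xi}x\,d\rho .$$

## 5. Least Favorable Covariance Structures

We continue to assume A3. We first bound the spurious statistics, and then construct structures that show the bounds to be sharp. Write $S=W/m$.

*A common lower bound.* Put $L_j=z_j'G(W_{(j)})z_j$. By (2.2), $D_j\ge L_j$. Since $f_1(x)=x$, Lemma 3.1(1) at $t=1$, together with A3, (3.2) and (3.3), gives $L_j=1+o_p(1)$. Hence $D_j\ge1-o_p(1)$.

*Convex structures.* Let $\mathcal K$ be the convex cone of positive multiples of matrices in $\mathcal A$. Up to an additive constant, $(p/m)F(V)$ equals
$$\Phi(V)=\min_{B\in\mathcal K}(\operatorname{tr}BV-\log|B|).$$
At $V=W_{(j)}$ the minimizer is $B_j=(p/m)G(W_{(j)})$, and $\operatorname{tr}B_jW_{(j)}=p$. The first-order condition for a minimum on a convex set then gives $\operatorname{tr}BW_{(j)}\ge\operatorname{tr}BB_j^{-1}$ for all $B\in\mathcal K$. Also $z_j'B_jz_j=pL_j/m=y+o_p(1)$. Therefore, with probability tending to one, for all spurious $j$,
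$$\Phi(W)\ge\min_{B>0}\{\operatorname{tr}B(B_j^{-1}-z_jz_j')-\log|B|\}=\Phi(W_{(j)})+\log(1-pL_j/m).$$
It follows that $D_j\le\tau_1+o_p(1)$.

*All structures.* Since $h(S)\le r(\lambda_{\min}(S))S$, (2.6) gives $R(W)\le\tau_3+o_p(1)$. By Theorem 4.1(2), $D_j\le\tau_3+o_p(1)$.

*Correct structures.* For $\beta>\tau_3$ put
$$\Gamma(\beta)=\exp\int\log(\beta x-h)\,d\rho,\qquad\psi(\beta)=\beta-\Gamma(\beta),$$
so that $\tau_2=\inf\psi$. (This has the form of the dual problem for a mean under a Kullback–Leibler constraint; compare Honda and Takemura (2010).)

With probability tending to one, $\beta S-h(S)>0$. For $A=A(W)$, correctness gives $\operatorname{tr}AS\le\operatorname{tr}S$. Since $|A|=1$, the arithmetic–geometric mean inequality yields
$$\beta-R(W)=\frac{\operatorname{tr}A\{\beta S-h(S)\}}{\operatorname{tr}AS}\ge\frac{p\,|\beta S-h(S)|^{1/p}}{\operatorname{tr}S}=\Gamma(\beta)+o_p(1).$$
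As $\beta$ is arbitrary, Theorem 4.1(2) gives $D_j\le\tau_2+o_p(1)$.

*Sharpness for convex structures.* Let $\mathcal K$ consist of the matrices $\operatorname{diag}(B,sI)$, with $s>0$ and with $B>0$ arbitrary of order $\lfloor\alpha p\rfloor$, where $0\le\alpha<1$. This structure is convex and correct. It satisfies A3 because the condition number of $A(V)$ is at most that of $V$. The likelihood factors into an unrestricted part and a scalar part, so the level is
$$1-\alpha-y^{-1}\log(1-\alpha y).$$
These values fill $[1,\tau_1)$.

*Sharpness for all structures.* For $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_p)$ with $\alpha_1\ge\dots\ge\alpha_p>0$, let
$$\mathcal O(\Lambda)=\{|\Lambda|^{-1/p}O\Lambda O':\ O\text{ orthogonal}\}.$$
Suppose that $V$ has eigenvalues $\ell_1(V)<\dots<\ell_p(V)$. By von Neumann's trace inequality, the minimizer over $\mathcal O(\Lambda)$ commutes with $V$ and pairs $\alpha_i$ with $\ell_i(V)$. Thus
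$$g(V)=|\Lambda|^{-1/p}\sum_i\alpha_i\ell_i(V). \tag{5.1}$$

Let $\mathcal F$ be the convex set of continuous, positive, nonincreasing functions $a$ on $[x_-,x_+]$ with $\int ax\,d\rho=1$. Let $\xi_i$ be the $i/p$ quantile of $\rho$. For $a\in\mathcal F$, take $\alpha_i=a(\xi_i)$ and $\mathcal A=\mathcal O(\Lambda)$. The condition numbers are bounded, so A3 holds. In probability,
$$R(W)\to\int ah\,d\rho,\qquad \frac{g(W)}{\operatorname{tr}W}\to\exp\Big(-\int\log a\,d\rho\Big). \tag{5.2}$$
The level is therefore $\int ah\,d\rho$. It equals $1$ for $a\equiv1$, and it approaches $r(x_-)=\tau_3$ as the probability measure $ax\,d\rho$ concentrates at $x_-$. Since $\mathcal F$ is convex, every level in $[1,\tau_3)$ occurs.

*Sharpness for correct structures.* Suppose that $\int\log a\,d\rho>0$. By (5.2), adding $I$ to $\mathcal O(\Lambda)$ leaves $A(W)$ unchanged with probability tending to one. So $\mathcal O(\Lambda)\cup\{I\}$ is a correct structure with bounded condition numbers and level $\int ah\,d\rho$. It remains to choose $a$.

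The function
$$a_\beta(x)=\frac{\Gamma(\beta)}{x\{\beta-r(x)\}}$$
is positive and decreasing. It satisfies $\int\log a_\beta\,d\rho=0$ and $\psi'(\beta)=1-\int a_\beta x\,d\rho$. If $\psi'(\beta)\ge0$ and $\varphi\in\mathcal F$, then $a=a_\beta+\psi'(\beta)\varphi$ lies in $\mathcal F$ and has $\int\log a\,d\rho\ge0$. Moreover,
$$\int ah\,d\rho=\beta-\int a(\beta x-h)\,d\rho=\psi(\beta)-\psi'(\beta)\Big(\beta-\int\varphi h\,d\rho\Big). \tag{5.3}$$

If $\psi'$ has a zero, take $\beta$ to be that zero. Otherwise $0<\psi'<1$ everywhere, because $\psi(\beta)\ge(1-\gamma)\beta\to\infty$. In that case let $\beta\downarrow\tau_3$ and $\int\varphi h\,d\rho\uparrow\tau_3$. In either case, (5.3) can be made larger than any given $\tau\in(1,\tau_2)$.

Now replace $a$ by $1-s+sa$, with $s\in(0,1)$ chosen so that $\int ah\,d\rho$ becomes $\tau$. Strict concavity of the logarithm makes the new $\int\log a\,d\rho$ positive. Hence every level in $[1,\tau_2)$ occurs for a correct structure.

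*Comparison of the constants.* For $0<s<1-\gamma$ and $\varphi\in\mathcal F$, the function $a=(1-s)/x+s\varphi$ belongs to $\mathcal F$ and has $\int\log a\,d\rho>0$. The resulting correct structure has level $(1-s)\tau_1+s\int\varphi h\,d\rho$. Since $\tau_1=\int r\,d\rho<\tau_3$, we obtain
$$\tau_2\ge\gamma\tau_1+(1-\gamma)\tau_3>\tau_1. \tag{5.4}$$
Finally, $\tau_3-r(x)\ge(x-x_-)/K$ on $[x_-,x_+]$, and $\rho$ has a bounded density. So $\Gamma(\beta)$ stays away from zero as $\beta\downarrow\tau_3$, which gives $\tau_2<\tau_3$.

We collect these conclusions.

**Theorem 5.1.** *Assume A1, A2 and A3. Then $1<\tau_1<\tau_2<\tau_3$, and, uniformly over spurious $j$,*
$$1-o_p(1)\le D_j\le\bar\tau+o_p(1),\qquad
\bar\tau=\begin{cases}\tau_1&\text{for convex structures},\\ \tau_2&\text{for correct structures},\\ \tau_3&\text{for all structures}.\end{cases}$$
*For any $\Sigma_*$ and $X$, and in each of the three classes, every $\tau\in[1,\bar\tau)$ is the level of some structure of that class satisfying A3.*

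Combining the construction above with (3.1) answers the question of Section 1.

**Corollary 5.2.** *Assume A1, A2 and $\|\mu_j\|^2/p\to\infty$ for $j\in\boldsymbol j_*$. Let $d$ be a constant with $\tau_1<(1-c_2)d<\tau_2$. Then the KOO method is consistent when $\Sigma$ is unrestricted, and also when $\Sigma_*$ is known up to scale. Yet there is a correct structure under which it selects all $k$ variables with probability tending to one.*

For instance, let $c_1=0.6$ and $c_2=0$. Then $\tau_1\approx1.53$ and $\tau_3\approx4.44$, and (5.4) gives $\tau_2>2.46$. So the corollary applies to AIC, for which $d=2$.

## 6. Least Favorable Covariance Structures with a Dominant Direction

We now drop A3, and put $q=\lceil\log k\rceil$.

*Upper bound for all structures.* By (2.3),
$$D_j=\int_0^1z'G(W_t)z\,dt.$$
For $V\in\mathcal S$ and $S=V/m$ we have $f_t(S)\le\eta_tS$, where
$$\eta_t=\{(1-t)(x_--\delta_n)+tb_t\}^{-1},\qquad\int_0^1\eta_t\,dt\to\tau_3 .$$
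Hence $\operatorname{tr}G(V)f_t(S)\le\eta_t$. Also $\{(2q-1)!!\}^{1/q}\sim2q/e$.

Insert the indicator of $\{W_t\in\mathcal S_t\}$ in the integral. By Lemma 3.1(2) and (3.3), the maximum over $j$ of the resulting integrals has $L^q$ norm at most $\{2\tau_3+o(1)\}q$. As $q\to\infty$, Markov's inequality gives
$$\max_{j\notin\boldsymbol j_*}D_j\le\{2\tau_3+o_p(1)\}\log k. \tag{6.1}$$

*Upper bound for correct structures.* For $V\in\mathcal S$, let $\Pi=S^{1/2}G(V)S^{1/2}$. Then $\operatorname{tr}\Pi=1$, and correctness gives
$$|\Pi|^{1/p}\ge|S|^{1/p}/\operatorname{tr}S\ge(\gamma-\delta_n)/p .$$
Let $s$ be the sum of the $\nu=\lceil\sqrt p\,\rceil$ largest eigenvalues of $\Pi$. Then $|\Pi|\le\{(1-s)/(p-\nu)\}^{p-\nu}$. Since $\nu\log p=o(p)$, it follows that $s\le1-\gamma+o(1)$, uniformly in $V$.

Splitting the spectral decomposition of $\Pi$ accordingly gives $G(V)=G^{(1)}+G^{(2)}$. Both parts are nonnegative definite, and
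$$\operatorname{tr}G^{(1)}S=s,\qquad\operatorname{tr}G^{(2)}\le K,\qquad\|G^{(2)}\|\le K/\nu.$$
Lemma 3.1(1) gives $\|z'G^{(2)}z\|_q\le K$. Applying the preceding argument to $G^{(1)}$ yields
$$\max_{j\notin\boldsymbol j_*}D_j\le\{2(1-\gamma)\tau_3+o_p(1)\}\log k. \tag{6.2}$$

Sharpness rests on the behavior of the smallest eigenvalue.

**Lemma 6.1.** *If the columns of $X$ are orthogonal, there is a random spurious index $j_0$ such that*
$$\Delta\equiv\ell_1(W_{(j_0)})-\ell_1(W)=\{2/\tau_3+o_p(1)\}\log k .$$

*Proof.* Write $\ell_i=\ell_i(W)$ and $Z=\sum_{i\ge2}(\ell_i-\ell_1)^{-1}$. The joint density of the eigenvalues is proportional to
$$\prod_i\ell_i^{N/2}e^{-\ell_i/2}\prod_{i<i'}(\ell_{i'}-\ell_i),$$
and it vanishes at $\ell_1=0$ and at $\ell_1=\ell_2$. Integrating its derivative in $\ell_1$ gives
$$\mathrm EZ=\tfrac12(N\,\mathrm E\ell_1^{-1}-1)\to\tfrac12\{(1-y)/x_--1\}=\tau_3-1.$$
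Here $\mathrm E(m/\ell_1)\to1/x_-$ follows from the exponential tail bound and $\mathrm E(m/\ell_1)^2\le m^2\,\mathrm E\operatorname{tr}W^{-2}=O(p)$.

For every $\eta>0$, we also have
$$Z\ge\sum_{i\ge2}(\ell_i-\ell_1+m\eta)^{-1}\to y\int(x-x_-+\eta)^{-1}d\rho$$
in probability. By (2.5), $Z\ge\tau_3-1-o_p(1)$. Since $Z\ge0$ and its mean tends to $\tau_3-1$, we conclude that $Z\to\tau_3-1$ in probability.

After centering and division by a factor of order $m^{1/3}$, the smallest eigenvalues of $W$ converge to the real Airy point process (Feldheim and Sodin (2010)). That process has no multiple points. Therefore $(\ell_2-\ell_1)/\log n\to\infty$ in probability.

By orthogonality, the spurious $z_j$ are independent. Let $j_0$ maximize the squared first coordinate of $z_j$ in an eigenbasis of $W$, and let $w_1,\dots,w_p$ be the coordinates of $z_{j_0}$. Then $w_1^2=\{2+o_p(1)\}\log k$, while $w_2,\dots,w_p$ are independent standard normal variables given $W$. The characteristic equation of $W_{(j_0)}$ is
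$$\frac{w_1^2}{\Delta}=1+\sum_{i\ge2}\frac{w_i^2}{\ell_i-\ell_1-\Delta},\qquad0<\Delta<\ell_2-\ell_1.$$
In particular $\Delta\le w_1^2=o_p(\ell_2-\ell_1)$. So the sum equals $\{1+o_p(1)\}\sum_{i\ge2}w_i^2/(\ell_i-\ell_1)$. Given $W$, the last sum has mean $Z$ and variance at most $2Z/(\ell_2-\ell_1)$. Hence $w_1^2/\Delta\to\tau_3$ in probability. □

*Sharpness.* Let $X$ have orthogonal columns, and fix $s\in(0,1)$. Take $\mathcal A=\mathcal O(\Lambda)$ with
$$\alpha_1=sp/x_-,\qquad\alpha_i=(1-s)/\xi_i\quad(i\ge2).$$
Then $\sum_i\alpha_i\ell_i(W)/(mp)\to1$ in probability, and $|\Lambda|^{1/p}\to(1-s)/\gamma$. Adding $zz'$ decreases no eigenvalue. So (5.1), Lemma 6.1 and $x_-=\tau_3^{-2}$ give
$$D_{j_0}\ge m\log\Big\{1+\frac{\alpha_1\Delta}{\sum_i\alpha_i\ell_i(W)}\Big\}=\{2s\tau_3+o_p(1)\}\log k. \tag{6.3}$$

If $s<1-\gamma$, then $g(W)/\operatorname{tr}W\to\gamma/(1-s)<1$. With probability tending to one, the statistic for the correct structure $\mathcal O(\Lambda)\cup\{I\}$ is then at least
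$$\min\big[D_{j_0},\ m\log\{\operatorname{tr}W/g(W)\}\big].$$
The second term has order $m$, so the lower bound (6.3) holds for this structure as well. Letting $s\uparrow1$ and $s\uparrow1-\gamma$, respectively, completes the proof of the last theorem.

**Theorem 6.2.** *Assume A1 and A2 only. Let $\theta=2\tau_3$ for the class of all structures, and $\theta=2(1-\gamma)\tau_3$ for the class of correct structures.*

(1) *If $\liminf(1-c_2)d/\log k>\theta$, then under every structure of the class, the probability of selecting a spurious variable tends to zero.*

(2) *If $\limsup(1-c_2)d/\log k<\theta$ and $X$ has orthogonal columns, then under some structure of the class, this probability tends to one.*

## 7. Concluding Remarks

Under A3, the value $1/(1-c_2)$ shared by the three structures of Fujikoshi and Sakurai (2022) is the smallest critical penalty of any structure. Convexity in the precision matrix keeps the critical penalty at or below that of the unrestricted model, whereas correctness does not. The least favorable structures were built for this purpose. They fix the standardized eigenvalues and leave the eigenvectors free, so that the fit can give too much weight to directions of small residual variance.

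The critical penalty need not be computed in practice. Under A1–A3, Theorem 4.1(1) and the lower bound in Theorem 5.1 show that, for any fixed $\eta>0$, the rule
$$D_j>(1+\eta)\operatorname{median}(D_1,\dots,D_k)$$
excludes all spurious variables with probability tending to one.

We have not determined the worst case for convex structures without A3, or the weakest signal that a general structure retains. Normality is essential to our proof of Lemma 3.1.

## References

[1] Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230; *Statistica Sinica*, doi:10.5705/ss.202023.0153.

[2] Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

[3] Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer, New York.

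[4] Bufetov, A. (2013). Kerov's interlacing sequences and random matrices. *J. Math. Phys.*, **54**, 113302.

[5] Cipolloni, G. and Erdős, L. (2018). Fluctuations for linear eigenvalue statistics of sample covariance matrices. arXiv:1806.08751.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

[7] Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.*, **20**, 88–123.

[8] Fujikoshi, Y. and Sakurai, T. (2022). High-dimensional consistencies of KOO methods for selection of variables in multivariate linear regression models with covariance structures. *Hiroshima Statistical Research Group*, TR 22-07.

[9] Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In *Proceedings of COLT 2010*, 67–79.

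[10] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

[11] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[12] Oda, R. and Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Statist.*, **14**, 1386–1412.

[13] Sakurai, T. and Fujikoshi, Y. (2020). Exploring consistencies of information criterion and test-based criterion for high-dimensional multivariate regression models under three covariance structures. In *Recent Developments in Multivariate and Random Matrix Analysis* (eds. T. Holgersson and M. Singull), 313–334. Springer.

[14] Sakurai, T., Yamada, T. and Fujikoshi, Y. (2025). A modified KOO method for selection of variables in large-dimensional regression and estimation of its selection probability. *Hiroshima Statistical Research Group*, TR 25-01.

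[15] Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *J. Roy. Statist. Soc. Ser. B*, **61**, 611–622.

[16] Zhao, L. C., Krishnaiah, P. R. and Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
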